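# A Horizon-Free Approximation Algorithm with Optimal Exponent for Stationary Dynamic Resource Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the allocation of $M$ resources among $N$ heterogeneous activities over $T$ periods, when each activity is a deterministic finite-state system and the problem data do not change with time. Suppose that the numbers of resources and states are fixed, utilities and consumptions are nonnegative and bounded, and supplies are proportional to $N$. We give a randomized polynomial-time algorithm whose error in average utility is $O(N^{-3/4}\ln^2N)$, uniformly in $T$. No ergodicity or nondegeneracy condition is needed. The exponent is optimal. For every $\epsilon>0$, it is NP-hard to guarantee an error below $N^{-3/4-\epsilon}$, even with one resource and with numbers of states and tasks that depend only on $\epsilon$.

## 1 Introduction

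We study the dynamic resource allocation (DRA) problem of Farias and Van Roy [6]. Each of $N$ activities is a deterministic finite-state system, and the activities draw on $M$ common resources in each of $T$ periods. Every activity may have its own dynamics, utilities and resource needs. Transitions may be irreversible, as when a project commits to a technology or is lost by being left unattended.

One expects the linear programming relaxation to be accurate when there are many activities. The available guarantees, however, deteriorate with the horizon. Let $\overline U$ be the largest time-averaged utility of an activity and $\underline R$ the smallest resource supply. The two algorithms of [6] have errors $\overline UMT/N$ and $O(\overline U\sqrt{N\ln(MT)}/\underline R)$. The first is a bound of Shapley–Folkman type, and related bounds [3, 10, 12, 15] also depend on the number $MT$ of coupling constraints. Spencer's theorem [14], with the rounding of [11], gives $O(\overline U\sqrt{MT}/\underline R)$. With supplies of order $N$, none of these improves on $N^{-1/2}$ once $T\ge N$, and none tends to zero uniformly in $T$.

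Long horizons have been studied for weakly coupled Markov decision processes, which allow random transitions but are analyzed under structural conditions. For heterogeneous activities, Zhang, Hong and Wang [16] obtain an $O(N^{-1/2})$ gap under an ergodicity assumption; see also [13]. Hong et al. [8] obtain $O(1/N)$ for identical activities under unichain, nondegeneracy and stability assumptions.

In this paper, we determine the best exponent that can be guaranteed for the DRA problem uniformly in the horizon. Our algorithm has error

$$O\big(\overline U\,MQ|\mathcal S|^3\,N^{1/4}\ln^2N\,/\,\underline R\big),$$

where $|\mathcal S|$ is the number of states per activity and $Q$ is a common period of the dynamics. The number $Q$ is bounded in terms of $|\mathcal S|$, and equals 1 if idling leaves the state unchanged. For fixed $M$ and $|\mathcal S|$ and for $\underline R=\Omega(N)$, the error is $O(\overline UN^{-3/4}\ln^2N)$.

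We match the exponent with both an integrality gap and an NP-hardness result, which hold for large enough constant numbers of states and tasks. We also show that stationarity is essential: if supplies vary with time, the exponent $1/2$ of randomized rounding cannot be improved.

The exponent arises from three costs. We hold a fraction $\delta$ of the activities at their average behavior over blocks of $L$ periods, which costs about $\delta N/L$ units of resource per period. These activities form a reserve that absorbs all but about $1/\delta$ of the rapidly varying part of the rounding error. What remains can be rounded with error about $\sqrt L$. All three terms equal $N^{1/4}$ when $L=\sqrt N$ and $\delta=N^{-1/4}$.

Section 2 formulates the problem, and Section 3 proves the lower bounds. Section 4 treats rounding when all irreversible decisions have been made. Section 5 constructs the reserve, and Section 6 uses it to round the irreversible decisions. Section 7 derives the performance guarantee. Section 8 discusses extensions.

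## 2 Problem Formulation

Activity $n$ starts in a given state $x_{n,1}\in\mathcal S$ and receives a task $a_{n,t}\in\mathcal A$ in each period. The DRA problem is

$$\begin{array}{lll}\max&\frac1{NT}\sum_{n,t}u_n(x_{n,t},a_{n,t})\\ \text{s.t.}&\sum_n r_{n,m}(x_{n,t},a_{n,t})\le R_m&\forall t,m,\\ &x_{n,t+1}=f_n(x_{n,t},a_{n,t})&\forall n,t.\end{array}$$

The data are rational, with $u_n\ge0$ and $0\le r_{n,m}\le1$. There is an idle task that earns and consumes nothing, although it may change the state. Let $\overline U$ be the maximum of $\frac1T\sum_tu_n(x_{n,t},a_{n,t})$ over all activities and trajectories, and let $\underline R=\min_mR_m>0$. We assume $N\ge2$. We also assume $\underline R<N$, since otherwise the problem separates by activity. As in [6], polynomial time means polynomial in $T$ and the size of the data.

The LP relaxation lets each activity follow a probability distribution over trajectories and imposes the resource constraints in expectation. It can be solved in polynomial time as a flow problem with side constraints [6]. The optimal values satisfy $z^*_{\rm DRA}\le z^*_{\rm LP}\le\overline U$.

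The *state graph* of activity $n$ has an edge from $x$ to $f_n(x,a)$ for each $x$ and $a$. A *component* means a strongly connected component. The period of a component that contains a cycle is the greatest common divisor of its cycle lengths. Let $Q$ be the least common multiple of these periods over all activities. Thus $Q$ divides $\operatorname{lcm}(1,\dots,|\mathcal S|)$.

## 3 Computational Complexity

The hardness result of [6] uses many resources. Here we use one resource and activities of bounded size.

**Theorem 1.** *For every $\epsilon>0$ there is a constant $c$ such that the following hold for DRA problems with $M=1$, $|\mathcal S|,|\mathcal A|\le c$, $T\le N$, $R_1\ge N/2$, and utilities in $\{0,1\}$.*

*(a) It is NP-hard to distinguish $z^*_{\rm DRA}=1$ from $z^*_{\rm DRA}\le1-N^{-3/4-\epsilon}$.*

*(b) For infinitely many $N$, there is an instance with $z^*_{\rm LP}=1$ and $z^*_{\rm DRA}\le1-N^{-3/4-\epsilon}$.*

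We reduce from exact cover by 3-sets, which is NP-complete even if each element lies in at most three sets [7, problem SP2]. The idea of amplifying many small violations by an orthogonal transform is due to Charikar, Newman and Nikolov [5]. The difficulty here is to realize such a transform with small activities whose data are constant in time.

We first build a system in which activities never idle and each task emits a real vector. Its *imbalance* in a period is the maximum norm of the sum of the emitted vectors. Fix an integer $k>\max(26,10/\epsilon)$. Implied constants in this section may depend on $k$. If the cover instance has $\kappa$ elements, let $q\ge\kappa$ be an integer that exceeds a sufficiently large constant.

### 3.1 Encoding the Cover Instance

Let $X=\{-q,\dots,q\}^k$, $Z=|X|$ and $B=kq^2$. Take $\lfloor Z/(2\kappa)\rfloor$ disjoint copies of the cover instance, and give each element two points $\alpha^+,\alpha^-\in X$ of its own. A selection of sets defines $\eta\in\mathbb Z^X$ by

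$$\eta_{\alpha^\pm}=\pm(\text{number of selected sets containing the element}-1),$$

with $\eta_\alpha=0$ at unassigned points. Note that $\sum_\alpha\eta_\alpha=0$. An exact cover gives $\eta=0$. If there is none, every selection has $\|\eta\|_2^2\ge Z/(2q)$.

For $\alpha\in X$ and an integer $b$ with $-2B<b\le2B$, an *item* of type $(\alpha,b)$ can be on or off in each period. It emits $(1,\alpha,-b)\in\mathbb R^{k+2}$ when on, and zero when off. Let $c_{\pm1}=1$, $c_0=-2$, and $c_b=0$ otherwise. We arrange that the number of items of type $(\alpha,b)$ is

$$8+\eta_\alpha c_b.\tag{1}$$

To do so, create one activity for each set. In the first period it makes a permanent choice $\sigma\in\{0,1\}$, indicating whether the set is selected. For each of its three elements, each sign, and each $b\in\{-1,0,1\}$, it controls $2\pm\sigma c_b$ items of type $(\alpha^\pm,b)$ in every period, including the first. This takes a bounded number of states and tasks.

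If an element lies in $j\le3$ sets, then (1) calls for $8-2j\mp c_b\ge0$ further items of each such type, regardless of the selection. These, and the eight items of every other type, are separate activities. So far there are $\Theta(Zq^2)$ activities.

A *test point* is $\xi=(\xi_0,\dots,\xi_k)\in\{-B,\dots,B\}\times X$. Write $\ell_\alpha(\xi)=\xi_0+\sum_{i\ge1}\alpha_i\xi_i$, which lies in $[-2B,2B]$, and define

$$F(\xi)=8\sum_{\alpha\in X}\ \sum_{-2B<b\le\ell_\alpha(\xi)}(1,\alpha,-b).$$

This is a polynomial of degree two in $\xi$. Its mixed terms vanish, because $\sum_\alpha\alpha_i=\sum_\alpha\alpha_i\alpha_j=0$ for $i\ne j$. Hence

$$F(\xi)=\sum_{i=0}^kF_i(\xi_i),\qquad\|F_i(\xi_i)\|_\infty=O(Zq^4).$$

If $\eta=0$, the items emit exactly $F(\xi)$ when those with $b\le\ell_\alpha(\xi)$ are on.

**Lemma 1.** *Suppose there is no exact cover. For every selection, there is a test point $\xi$ such that every possible total emission $Y$ of the items satisfies $\|Y-F(\xi)\|_\infty=\Omega(\sqrt Z/q^5)$.*

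**Proof:** Let $\zeta$ be a primitive $(2q+1)$th root of unity. By Parseval's identity, some $(\xi_1,\dots,\xi_k)\in X$ satisfies

$$\Big|\sum_\alpha\eta_\alpha\zeta^{\alpha_1\xi_1+\dots+\alpha_k\xi_k}\Big|\ge\|\eta\|_2.$$

Consider the $2B+1$ numbers $s(\xi_0)=\sum_{\alpha:\ell_\alpha(\xi)=0}\eta_\alpha$. They sum to zero, and their absolute values sum to at least $\|\eta\|_2$. Choose $\xi_0$ with $s(\xi_0)\le-\|\eta\|_2/(4B+2)$.

Let $\lambda=(\xi,1)$, so that $\lambda\cdot(1,\alpha,-b)=\ell_\alpha(\xi)-b$. For an integer $\ell$, the sum $\sum_bc_b(\ell-b)^+$ equals 1 if $\ell=0$ and 0 otherwise. Therefore

$$\lambda\cdot Y\le\sum_{\alpha,b}(8+\eta_\alpha c_b)(\ell_\alpha(\xi)-b)^+=\lambda\cdot F(\xi)+s(\xi_0).$$

The result follows since $B$ and $\|\lambda\|_1$ are $O(q^2)$. □

### 3.2 Generating the Test Points

We now add activities that force the items to approximate $F(\xi)$ at every test point in turn. By Bertrand's postulate, choose distinct primes $P_0\ge2B+1$ and $P_1,\dots,P_k\ge2q+1$, each within a constant factor of its lower bound. Let $\xi_i(t)$ be a $P_i$-periodic sequence that takes every allowed value of $\xi_i$. By the Chinese remainder theorem, $\xi(t)$ visits every test point within $T_0=\prod_iP_i=\Theta(Zq^2)$ periods.

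Let $p_i(t)=(\cos(2\pi t/P_i),\sin(2\pi t/P_i))$, and let $\Omega_i$ be the rotation that takes $p_i(t)$ to $p_i(t+1)$. For each $i$, add two *rotation* coordinates, two *phase* coordinates and one *count* coordinate, together with the following activities.

*Clock.* For each of the two standard basis vectors $e$ of $\mathbb R^2$, there are $V=ZT_0$ activities with state $s\in\{-1,1\}$. A task chooses the next state $s'$. It emits $s'e-s\Omega_ie$ in the rotation coordinates, $-se/T_0$ in the phase coordinates, and $-1/(2T_0)$ in the count coordinate. Let $y_i(t)$ be the sum of $se$ over the clock at the start of period $t$. The three totals are then

$$y_i(t+1)-\Omega_iy_i(t),\qquad-y_i(t)/T_0,\qquad-Z.$$

Initial states are chosen so that $\|y_i(1)-Vp_i(1)\|_\infty\le1$.

*Decoders.* For each residue $j$ modulo $P_i$, there are $Z$ activities that can be on or off in each period. One that is on emits $p_i(j)$ in the phase coordinates, 1 in the count coordinate, and $-F_i(\xi_i(j))/Z$ in the item coordinates.

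In all there are $N=\Theta(Z^2q^2)$ activities, and all emissions are $O(q^4)$.

**Lemma 2.** *If there is an exact cover, the imbalance can be kept at most 3 in all periods. Otherwise it is always $\Omega(\sqrt Z/q^{13})$ in some period $t\le T_0$.*

**Proof:** Given an exact cover, select it and keep $\|y_i(t)-Vp_i(t)\|_\infty\le1$. In period $t$, turn on the decoders with $j\equiv t$ and the items with $b\le\ell_\alpha(\xi(t))$. The item and count coordinates cancel exactly, and the others are at most $1+\sqrt2$ in absolute value.

Conversely, suppose the imbalance is at most $\Delta$ for $t\le T_0$, where $\Delta\ge1$. Rotations preserve length, so $\|y_i(t)-Vp_i(t)\|_2=O(\Delta T_0)$. The decoders for $i$ that are on in period $t$ therefore number $Z+O(\Delta)$, and their vectors $p_i(j)$ sum to $Zp_i(t)+O(\Delta)$. It follows that

$$\sum_{\rm on}\big(1-p_i(j)\cdot p_i(t)\big)=O(\Delta).$$

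Every term is nonnegative, and a term with $j\not\equiv t$ is at least a constant times $q^{-4}$. So there are $O(q^4\Delta)$ such terms. In the item coordinates, all the decoders together thus emit $-F(\xi(t))+O(q^8\Delta)$. The items must then emit $F(\xi(t))+O(q^8\Delta)$, and Lemma 1 gives $\Delta=\Omega(\sqrt Z/q^{13})$. This bound exceeds 1 for large $q$, since $k>26$. □

### 3.3 Reduction to One Resource

**Proof of Theorem 1:** Let $d_0$ be the number of coordinates. Replace all emissions by rationals within $1/N$, which changes any imbalance by at most 1. Let the integer $\Lambda=O(q^4)$ bound their entries.

Divide each period into $2d_0$ periods, one for each coordinate $i$ and sign. An activity chooses its task in the first of these. It stores the task, and its position among the $2d_0$ periods, in its state. If the task emits $v$, it consumes $(1\pm v_i/\Lambda)/2$ in the period for $(i,\pm)$. Each such period earns utility 1. Idling leads to an absorbing state in which nothing is earned or consumed. The numbers of states and tasks depend only on $k$. Set

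$$R_1=N/2+2/\Lambda,\qquad T=4d_0T_0.$$

If there is an exact cover, Lemma 2 gives $z^*_{\rm DRA}=1$.

Suppose there is none, and take a feasible solution of value $1-\theta$. At most $2\theta N$ activities idle during the first half of the horizon. Give these arbitrary trajectories that never idle. Consumption in the first half is then at most $R_1+2\theta N$, so the original system has imbalance at most $5+4\Lambda\theta N$ for $t\le T_0$. By Lemma 2, $\theta N=\Omega(\sqrt Z/q^{17})$. Since $N=\Theta(Z^2q^2)$ and $N\ge q^{2k}$,

$$\theta=\Omega(N^{-3/4}q^{-18})=\Omega(N^{-3/4-9/k}).$$

This exceeds $N^{-3/4-\epsilon}$ for large $q$. The construction takes time polynomial in $q$, which proves (a).

For (b), use the four triples of a four-element set, and let $q$ grow. There is no exact cover, but selecting each triple with probability $1/3$ gives $E[\eta]=0$. The tasks prescribed in the first part of Lemma 2 then satisfy the constraints in expectation. □

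## 4 Flows and Itineraries

We now turn to the algorithm. Sections 4–6 use an abstract setting, to which Section 7 reduces the DRA problem.

Each of $N$ activities is a directed multigraph with at most $S$ vertices and a start vertex. Every component that contains a cycle has period 1. Each edge $e$ has a label $v(e)\in[0,1]^d$. Put $K=S^2$. By Wielandt's bound [9, Section 8.5], any two vertices of a component that contains a cycle are joined by a walk of exactly $K$ edges.

A *trajectory* is a walk of $H$ edges from the start vertex. A *flow* $\phi=(\phi_{e,t})$ is a convex combination of indicator vectors of trajectories. Equivalently, it is a nonnegative unit flow in the time-expanded graph. Write $v_t(\phi)=\sum_e\phi_{e,t}v(e)$ and $v(\phi)=(v_1(\phi),\dots,v_H(\phi))$. All time intervals are intervals of integers.

An edge is *irreversible* if its ends lie in different components. A trajectory uses fewer than $S$ such edges. Its *itinerary* lists these edges and the periods in which they are used. Let $\mathcal F_\omega$ be the convex hull of the trajectories with itinerary $\omega$. It consists of the flows whose values on irreversible edges are those prescribed by $\omega$.

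**Lemma 3.** *For $\phi,\phi'\in\mathcal F_\omega$ and any period $t$, there is a flow in $\mathcal F_\omega$ that agrees with $\phi$ before period $t$ and with $\phi'$ from period $t+K$ on.*

**Proof:** By taking convex combinations, it suffices to treat two trajectories. If $t+K>H$, use the first. If $\omega$ has an edge in $[t,t+K)$, both trajectories use it, and we switch there. Otherwise both stay in one component during these periods, and a walk of $K$ edges leads from the first to the second. □

Once itineraries are fixed, rounding is inexpensive. The proof applies the vertex argument of [6, 12] at successively shorter time scales.

**Lemma 4.** *Given flows $\psi_n\in\mathcal F_{\omega_n}$, one can compute in polynomial time trajectories $w_n$ with itineraries $\omega_n$ such that*

$$\Big\|\sum_nv(w_n)-\sum_nv(\psi_n)\Big\|_\infty=O(dK\ln N).$$

**Proof:** We maintain a division of each flow into *pieces* on consecutive time intervals, such that the whole flow passes through a single vertex at each break point. Initially each flow is one piece. A piece is *fractional* if it is not a single walk. The walks that make up a piece can be reweighted without affecting other pieces.

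A piece on $[t,t')$ can be broken at any $m$ with $t+K\le m\le t'-K$. Apply Lemma 3 twice, routing the flow onto one of its trajectories during $[m-K,m)$ and back during $[m,m+K)$. No other period changes.

For $\ell\ge2K$, to *cut with spacing $\ell$ and offset $o$* means to break the piece at every such $m\equiv o\pmod\ell$. The altered intervals are disjoint, and the new pieces have length at most $\ell+2K\le2\ell$.

Start with the least $\ell\ge N$ of the form $2K\cdot2^i$, $i\ge0$, and cut flow $n$ with spacing $\ell$ and offset $n$. Each period is altered in at most $2K$ flows.

Now suppose all fractional pieces have length at most $2\ell$. Divide time into intervals of length $2\ell$, and group the fractional pieces by the interval in which they begin. A group occupies at most $4\ell$ periods, and each period meets at most two groups. Within a group, the weights on walks that preserve the total label in each period form a polytope. It is defined by nonnegativity, one equation per piece, and at most $4d\ell$ further equations. Move to a vertex of this polytope. At most $4d\ell$ pieces of the group remain fractional.

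If $\ell=2K$, replace each of these by one of its walks and stop. This adds an error of at most $16dK$. Otherwise cut them with spacing $\ell/2$, using each offset at most $8d$ times per group. A period is altered in at most $2\cdot2K\cdot8d=32dK$ pieces. Halve $\ell$ and repeat. There are $O(\ln N)$ rounds. □

## 5 Averaging over Time

We are given arbitrary flows $\phi_1,\dots,\phi_N$, with aggregate $y_t=\sum_nv_t(\phi_n)$, and must choose itineraries. We will track a time average of $y$. Such an average satisfies every time-invariant convex constraint that $y$ satisfies.

Until the statement of Theorem 2, assume $d,K\le N$, and set

$$L=\lceil\sqrt N\,\rceil,\qquad\delta=N^{-1/4}.$$

### 5.1 Freezing a Block

The *core* of a time interval is what remains after removing its first $2K$ and last $2K$ periods.

**Lemma 5.** *Let $w$ be a trajectory and $J$ an interval of $\ell$ periods. There is a random flow $\psi$, which takes at most $S$ values and agrees with $w$ outside $J$, with the following properties.*

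*(a) Each value of $\psi$ has a single itinerary, with the same irreversible edges as $w$, possibly at different times.*

*(b) For each value of $\psi$, the label $v_t(\psi)$ is constant on the core of $J$.*

*(c) On the core, $\|E[v_t(\psi)]-\ell^{-1}\sum_{s\in J}v_s(w)\|_\infty\le S/\ell$.*

**Proof:** If $\ell\le4K$, the core is empty and we take $\psi=w$. Otherwise, decompose the part of $w$ in $J$ into a simple path and cycles. The cycles have $\ell'>\ell-S\ge2K$ edges in total, counted with multiplicity. The path contains all irreversible edges used in $J$, so it meets every component visited in $J$.

Choose a component with probability equal to its share of the $\ell'$ cycle edges. Its cycle edges, normalized to total weight one, form a circulation $\pi$. The flow $\psi$ follows the path to a vertex $x$ of this component. It takes $K$ periods to spread from $x$ to the vertex distribution of $\pi$, and then equals $\pi$ for $\ell'-2K$ periods. It takes $K$ periods to return to $x$, and completes the path.

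Property (a) is immediate. The flow equals $\pi$ throughout the core, which gives (b). The expected label there is the average over all cycle edges. This average omits fewer than $S$ of the $\ell$ edges, which gives (c). □

We call this operation *freezing* $J$. It can be applied simultaneously to disjoint intervals.

### 5.2 Plans

Draw $\tau$ uniformly from $\{1,\dots,L^2\}$, and define blocks and windows as follows.

- If $H\le3L^2$, the *short blocks* are the intervals $(\tau+jL,\tau+(j+1)L]$, $j\in\mathbb Z$, that lie in $[1,H]$. There is no long block. There is one *window*, $[1,H]$.
- If $H>3L^2$, there is a *long block* $(\tau,H-L^2+\tau]$. Short blocks of length $L$ are laid consecutively outward from both its ends, as far as they fit. There are two windows, $[1,L^2]$ and $(H-L^2,H]$.

The windows do not depend on $\tau$, have length $O(N)$, and contain all the short blocks. There are at most $3L$ short blocks, and at most $2L$ periods lie in no block.

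For activity $n$, independently draw a trajectory $w$ from a path decomposition of $\phi_n$, an offset $\tau$, and a coin with probability $\delta$ of heads. Call a short block *quiet* if $w$ uses no irreversible edge in it. Construct two flows:

- To obtain $\gamma$ from $w$, freeze the long block, if any. If the coin shows heads, also freeze all short blocks that are not quiet.
- To obtain the *baseline* $\beta$ from $\gamma$, freeze the quiet blocks as well.

The two flows have a common itinerary $\omega$. We call $p=(\omega,\beta,\gamma)$ a *plan*. One uniform random number can drive all the choices of components, so the distribution of plans has polynomial support and can be listed.

For a function $g$ of plans, let $\overline g$ denote the sum over $n$ of its expectation for activity $n$. Write $v^\beta(p)=v(\beta)$ and $v^\gamma(p)=v(\gamma)$.

Given $\tau$ and the coin, consider the $H\times H$ matrix that averages a sequence over the long block and, on heads, over each short block, leaving other periods unchanged. Let $\Pi$ be its expectation. Then $\Pi$ is doubly stochastic and is the same for all activities.

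**Lemma 6.** *We have $\|\delta\overline{v^\beta}+(1-\delta)\overline{v^\gamma}-\Pi y\|_\infty=O(KN^{1/4})$. For every plan, $v_t(\beta)$ changes value $O(KL)$ times. If $H>3L^2$, it is constant on $(L^2+2K,H-L^2-2K]$.*

**Proof:** Condition on $w$ and $\tau$, and consider the mixture $\delta\beta+(1-\delta)\gamma$. The long block is frozen with weight 1. Every short block is frozen with expected weight $\delta$: for a quiet block this comes from the mixture, and for any other block it comes from the coin.

We compare the expected label of a frozen block with the block average of $v(w)$. By Lemma 5, the difference on the core is at most $S/L$ for a short block and $S/L^2$ for the long block. Elsewhere it is at most 1. Since $\tau$ is uniform, a given period lies in a short block but outside its core with probability $O(K/L)$. For the long block, this probability is $O(K/L^2)$. Taking expectations and summing over activities bounds the error by

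$$O(N\delta K/L+NK/L^2)=O(KN^{1/4}).$$

In $\beta$, fewer than $S$ short blocks are left unfrozen. These, and the periods outside all blocks, account for $O(SL)$ changes. Each of the $O(L)$ frozen blocks accounts for $O(K)$ changes. Finally, the stated interval always lies in the core of the long block. □

## 6 Randomized Rounding

We now select one plan $p_n$ for each activity. For a function $g$ of plans, write $\widehat g=\sum_ng(p_n)$. The selection must nearly preserve the sum of the baselines. It must also preserve the ability of the activities to deviate from their baselines.

### 6.1 Selecting Plans

We use the Gram–Schmidt walk of Bansal, Dadush, Garg and Lovett [2]. Given vectors $a_j$ with $\|a_j\|_2\le1$, it produces in polynomial time random signs $\sigma_j$ such that

$$E\exp\Big(x\cdot\sum_j\sigma_ja_j\Big)\le\exp(20\|x\|_2^2)\qquad\text{for all }x.\tag{2}$$

The next lemma combines this with the bit-by-bit rounding of [11]. Roundings that have both low discrepancy and variance-sensitive concentration also appear in [1].

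**Lemma 7.** *Suppose each plan $p$ has a vector $a(p)$ with $\|a(p)\|_2\le1$. There is a polynomial-time random selection with the following properties, for every $\Gamma\ge1$.*

*(a) For each unit vector $x$, we have $|x\cdot(\widehat a-\overline a)|=O(\sqrt\Gamma)$ with probability at least $1-2e^{-\Gamma}$.*

*(b) For each function $g$ with values in $[0,1]$, we have $\widehat g\ge(1-\delta)\overline g-O(\Gamma/\delta)$ with probability at least $1-e^{-\Gamma}$.*

**Proof:** Round the probabilities to multiples of $2^{-k}$, keeping their sum equal to one for each activity. Take $k$ large enough that the total absolute change is at most 1. This affects the claims by at most 1, so we assume it has been done.

For $i=k,\dots,1$, proceed as follows. Each activity has an even number of plans whose weight is an odd multiple of $2^{-i}$. Pair them. To the $j$th pair $(p,p')$, counting over all activities, associate the vector $(e_j,\,a(p)-a(p'))/\sqrt5$, where $e_j$ is a standard basis vector. Draw signs satisfying (2), and move weight $\sigma_j2^{-i}$ from $p'$ to $p$. All weights become nonnegative multiples of $2^{-(i-1)}$. At the end, each activity has one plan.

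Applying (2) conditionally in each round gives

$$E\exp\big(s\,x\cdot(\widehat a-\overline a)\big)\le\exp\Big(100s^2\sum_{i\ge1}4^{-i}\Big)$$

for all real $s$, which implies (a).

For (b), let $G_i$ be the weighted sum of $g$ before round $i$, so that $G_k=\overline g$, and let $G_0=\widehat g$. Every paired plan has weight at least $2^{-i}$. Hence

$$\sum_j(g(p)-g(p'))^2\le\sum_j(g(p)+g(p'))\le2^iG_i.$$

By (2), conditionally on the earlier rounds,

$$E[e^{-sG_{i-1}}]\le\exp\big(-(s-100s^22^{-i})G_i\big).$$

Put $s_0=\delta/100$ and $s_i=s_{i-1}-100s_{i-1}^22^{-i}$. Then $(1-\delta)s_0\le s_i\le s_0$ for all $i$. Iterating gives $E[e^{-s_0\widehat g}]\le e^{-(1-\delta)s_0\overline g}$, and Markov's inequality gives (b). □

To account for one-time rewards, we allow weights $\rho(e)\ge0$ on irreversible edges, with total at most 1 along any trajectory. Extend $\rho$ linearly to flows, and let $\rho(p)=\rho(\beta)$. By Lemma 5(a), $\overline\rho=\sum_n\rho(\phi_n)$.

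**Lemma 8.** *The vectors $a(p)$ can be chosen so that, with probability at least $3/4$,*

$$\|\widehat{v^\beta}-\overline{v^\beta}\|_\infty=O(\sqrt{dKL}\,\ln^{3/2}N)\qquad\text{and}\qquad|\widehat\rho-\overline\rho|=O(1).$$

**Proof:** If $H>3L^2$, merge the common interval of constancy from Lemma 6 into one period. In either case $O(N)$ periods remain. Each baseline is constant on each of $O(KL)$ intervals that partition these periods. Split each such interval into $O(\ln N)$ dyadic intervals.

Encode the baseline by a vector with $d$ entries for every dyadic interval. The entries hold the baseline's label on the intervals of its partition, and zero on the others. This vector has norm $O(\sqrt{dKL\ln N})$. Divide all these vectors by one number of that order so that their norms are at most $1/2$, and append the entry $\rho(p)/2$.

A coordinate of $v_t(\beta)$ is the sum of the unscaled entries for that coordinate over the $O(\ln N)$ dyadic intervals containing $t$. This is a linear functional of norm $O(\sqrt{\ln N})$, and there are $O(dN)=O(N^2)$ such functionals. Apply Lemma 7(a) to each with $\Gamma=O(\ln N)$, and to the last entry with $\Gamma=O(1)$. □

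### 6.2 Preserving Flexibility

Fix a window $W$. For prices $\lambda=(\lambda_t)$ with $\lambda_t\in\mathbb R^d$, an interval $I\subset\mathbb Z$, and a plan $p=(\omega,\beta,\gamma)$, define

$$h_{I,\lambda}(p)=\max\big\{\lambda\cdot(v(\psi)-v(\beta)):\ \psi\in\mathcal F_\omega,\ \psi=\beta\text{ outside }I\cap W\big\}.$$

This is the value of the option to leave the baseline during $I$. It is nonnegative.

We want the selection to preserve this value for all prices at once. The usual sampling and net argument for Minkowski sums, as in [4], would lose a factor equal to the dimension $d|W|$. We avoid this loss by splitting the option value into nonnegative terms, one per dyadic interval. Each term is bounded by the prices in only $2K$ periods.

**Lemma 9.** *With probability at least $7/8$, for all $\lambda$,*

$$\widehat{h_{W,\lambda}}\ge(1-\delta)\,\overline{h_{W,\lambda}}-O(dK\delta^{-1}\ln^2N)\,\|\lambda\|_1.$$

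**Proof:** We may set $\lambda_t=0$ outside $W$. Let $I$ have length a power of two. If $|I|\ge2$, let $I_1,I_2$ be its halves, let $m$ be the first element of $I_2$, and put

$$g_{I,\lambda}=h_{I,\lambda}-h_{I_1,\lambda}-h_{I_2,\lambda},\qquad I^\circ=I\cap[m-K,m+K).$$

If $|I|=1$, put $g_{I,\lambda}=h_{I,\lambda}$ and $I^\circ=I$. Write $\lambda_I$ for the restriction of $\lambda$ to $I$. We claim that for every plan,

$$0\le g_{I,\lambda}(p)\le\|\lambda_{I^\circ}\|_1.\tag{3}$$

This is clear if $|I|=1$ or if one half misses $W$. So suppose $m-1,m\in W$.

If $\psi_1$ and $\psi_2$ are admissible for $I_1$ and $I_2$, then $\psi_1+\psi_2-\beta$ is admissible for $I$. Indeed, it satisfies the linear equations that define $\mathcal F_\omega$, and it is nonnegative because in each period it equals $\psi_1$ or $\psi_2$. This proves the lower bound.

For the upper bound, let $\psi$ be optimal for $I$. There is a flow $\psi_1$, admissible for $I_1$, that agrees with $\psi$ before $m-K$. If $[m-K,m)\subseteq I\cap W$, obtain it from Lemma 3 by passing from $\psi$ to $\beta$. Otherwise $\psi=\beta$ before $m-K$, and $\psi_1=\beta$ will do. Symmetrically, there is a flow $\psi_2$, admissible for $I_2$, that agrees with $\psi$ from $m+K$ on. The flows $\psi_1+\psi_2-\beta$ and $\psi$ differ only in $I^\circ$. Since labels lie in $[0,1]^d$, their values differ by at most $\|\lambda_{I^\circ}\|_1$. This proves (3).

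Let $2^k$ be the least power of two with $2^k\ge|W|$. There are $O(N\ln N)$ intervals $I$ that meet $W$ and have length in $\{1,2,4,\dots,2^{k+1}\}$. For each, take a $1/N$-net of the sphere $\|\lambda_I\|_1=1$ with at most $(3N)^{d|I|}$ points. For each net point, apply Lemma 7(b) to $g_{I,\lambda}/\|\lambda_{I^\circ}\|_1$, with $\Gamma$ a large constant times $d|I|\ln N$. If the denominator is zero, then $g_{I,\lambda}=0$ and there is nothing to prove. By a union bound, with probability at least $7/8$,

$$\widehat{g_{I,\lambda}}\ge(1-\delta)\,\overline{g_{I,\lambda}}-O(d\delta^{-1}\ln N)\big(|I|\,\|\lambda_{I^\circ}\|_1+\|\lambda_I\|_1\big)\tag{4}$$

for all these intervals and net points.

The function $g_{I,\lambda}(p)$ depends only on $\lambda_I$. It is positively homogeneous and 2-Lipschitz in the 1-norm. Moving from a point of the sphere to the nearest net point therefore changes each of $\widehat{g_{I,\lambda}}$ and $\overline{g_{I,\lambda}}$ by at most 2. It changes $|I|\,\|\lambda_{I^\circ}\|_1$ by $O(1)$, since $|I|=O(N)$. So (4), with a larger constant, holds for all $\lambda$. It holds trivially if $I$ misses $W$.

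Now fix $\lambda$. Take an interval of length $2^{k+1}$ starting at $\min W-s$, where $s$ is uniform on $\{0,\dots,2^k-1\}$. It contains $W$. Bisect it repeatedly down to single periods. The sum of $g_{I,\lambda}$ over the resulting tree telescopes to $h_{W,\lambda}$, whatever the value of $s$.

At the level of length $2^j$, a given period belongs to one of the sets $I^\circ$ with probability at most $4K/2^j$. The sum of $|I|\,\|\lambda_{I^\circ}\|_1+\|\lambda_I\|_1$ over that level thus has expectation at most $(4K+1)\|\lambda\|_1$. Sum (4) over the $O(\ln N)$ levels and average over $s$. □

### 6.3 A Rounding Theorem

We can now collect the results of Sections 4–6.

**Theorem 2.** *There is an absolute constant $C$ with the following property. In the setting of Section 4, let $\phi_1,\dots,\phi_N$ be flows with aggregate $y_t=\sum_nv_t(\phi_n)$. Let $\rho$ give nonnegative weights to irreversible edges, with total at most 1 on every trajectory. Put*

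$$D=C\,dS^2N^{1/4}\ln^2N.$$

*In expected polynomial time, one can compute a doubly stochastic matrix $\Pi$ and trajectories $w_n$ such that*

$$\max_t\Big\|\sum_nv_t(w_n)-\sum_s\Pi_{ts}y_s\Big\|_\infty\le D,\qquad\sum_n\rho(w_n)\ge\sum_n\rho(\phi_n)-C.$$

**Proof:** If $D\ge N$, let $\Pi$ be the identity and take from each flow a trajectory with the largest $\rho$. Otherwise $d,K\le N$, and we select plans as above. With probability at least $1/2$, the conclusion of Lemma 8 holds and that of Lemma 9 holds for every window. Assume this, and write $D_0=dKN^{1/4}\ln^2N$.

Let $\mathcal Y$ be the polytope of aggregates $\sum_nv(\psi_n)$ with $\psi_n\in\mathcal F_{\omega_n}$, where $\omega_n$ is the selected itinerary. Deviations from the baseline in different windows can be combined. So for every $\lambda$,

$$\begin{aligned}\max_{Y\in\mathcal Y}\lambda\cdot Y&\ge\lambda\cdot\widehat{v^\beta}+\sum_W\widehat{h_{W,\lambda}}\\&\ge\lambda\cdot\overline{v^\beta}+(1-\delta)\sum_W\overline{h_{W,\lambda}}-O(D_0)\|\lambda\|_1.\end{aligned}$$

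In any plan, $\gamma$ and $\beta$ agree outside the windows, and two windows are never adjacent. The array equal to $\gamma$ on $W$ and to $\beta$ elsewhere is therefore an admissible flow for $W$. Hence $\sum_Wh_{W,\lambda}\ge\lambda\cdot(v^\gamma-v^\beta)$. With Lemma 6, this gives

$$\max_{Y\in\mathcal Y}\lambda\cdot Y\ge\lambda\cdot\big(\delta\overline{v^\beta}+(1-\delta)\overline{v^\gamma}\big)-O(D_0)\|\lambda\|_1\ge\lambda\cdot\Pi y-O(D_0)\|\lambda\|_1.$$

By the separating hyperplane theorem, some point of $\mathcal Y$ is within $O(D_0)$ of $\Pi y$ in the maximum norm.

A closest point can be found by linear programming. We repeat the selection until this distance bound and the bound on $\widehat\rho$ both hold, which takes at most two trials in expectation. Lemma 4 then converts the flows into trajectories without changing their itineraries. □

## 7 Task Assignment

We return to the DRA problem, and assume $\overline U>0$. Set $S=|\mathcal S|+1$, $d=MQ+1$ and $H=\lceil T/Q\rceil$, and let $D$ be as in Theorem 2. If $D\ge\underline R$, idling throughout loses at most $\overline U\le\overline UD/\underline R$. So suppose $D<\underline R$. In particular, $Q\le N$.

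*Graphs.* For each activity, form a graph on $\mathcal S$ with one edge for each walk of $Q$ steps in its state graph. Add a start vertex, with one outgoing edge for each walk of $T-(H-1)Q$ steps from $x_{n,1}$. Trajectories of $H$ edges correspond to trajectories of the activity.

If a state lies on a cycle of the state graph, it lies on closed walks of every sufficiently large length divisible by the period of its component. That period divides $Q$. Hence every component of the new graph that contains a cycle has period 1.

*Labels.* The first $MQ$ coordinates of $v(e)$ list the consumption of each resource in each step of $e$, padded with zeros for edges leaving the start vertex. Let $u(e)$ be the total utility of $e$. If $e$ is irreversible, set its last coordinate to zero and put $\rho(e)=u(e)/(T\overline U)$.

Any other edge lies on a cycle of length at most $S$. If some trajectory uses it, then some trajectory uses it at least $\max(1,\lfloor H/S\rfloor)\ge H/(2S)$ times. Since utilities are nonnegative,

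$$u(e)\le U':=2ST\overline U/H.$$

Set the last coordinate of such an edge to $u(e)/U'$, or to zero if no trajectory uses it.

*Rounding.* Let $\nu=1-D/\underline R$. As in [6], mix an optimal LP solution, with weight $\nu$, and the idle trajectories, with weight $1-\nu$. Apply Theorem 2 to the resulting flows.

The rows of $\Pi$ sum to one, so the consumption of resource $m$ in any period is at most $\nu R_m+D\le R_m$. The solution is therefore feasible. The columns of $\Pi$ also sum to one, so its total utility is at least

$$\nu NTz^*_{\rm LP}-HDU'-CT\overline U.$$

Dividing by $NT$, the loss relative to $z^*_{\rm LP}$ is at most

$$\overline UD/\underline R+\overline U(2SD+C)/N=O(\overline USD/\underline R).$$

*Running time.* The new graphs may have exponentially many parallel edges, but these need not be listed. Apart from the linear program over $\mathcal Y$, the algorithm uses only reachability and polynomially many explicit walks. That program can be written with the original state-task-period variables. To do so, fix the tasks along the irreversible edges of $\omega_n$, and confine the state to the prescribed component at the ends of every other group of $Q$ periods.

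This establishes our main result.

**Theorem 3.** *For every DRA problem as in Section 2, and in particular for every horizon $T$, one can compute in expected polynomial time a feasible solution whose value $\tilde z$ satisfies*

$$z^*_{\rm DRA}-\tilde z\ \le\ z^*_{\rm LP}-\tilde z\ \le\ C'\,\frac{\overline U\,MQ|\mathcal S|^3\,N^{1/4}\ln^2N}{\underline R},$$

*where $C'$ is an absolute constant.*

In the instances of Theorem 1, $M$, $|\mathcal S|$ and $Q$ are bounded and $\underline R\ge N/2$. The power $N^{1/4}$ in Theorem 3 therefore cannot be lowered, whatever dependence on the numbers of resources, states and tasks is allowed.

## 8 Varying Supplies and Other Extensions

The construction of Section 3 also shows that two features of Theorem 3 are necessary: constant supplies, and a dependence on $Q$.

**Theorem 4.** *For every $\epsilon>0$, statements (a) and (b) of Theorem 1 hold with $N^{-1/2-\epsilon}$ in place of $N^{-3/4-\epsilon}$ for each of the following classes. In both, $M=1$, utilities are in $\{0,1\}$, and $|\mathcal A|$ and $T/N$ are bounded in terms of $\epsilon$.*

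*(i) The supply varies with time within $[N/4,3N/4]$, and $|\mathcal S|$ is bounded in terms of $\epsilon$.*

*(ii) The supply is constant and equal to $N/2$, and $|\mathcal S|\le N^\epsilon$.*

**Proof:** Omit the clocks and decoders. For (i), let the supply in the period for $(i,\pm)$ be $N/2\pm F(\xi(t))_i/(2\Lambda)$, with $\Lambda=O(q^4)$ large enough to keep it in the stated range. For (ii), add for each $i$ a group of $Z$ activities that run around a cycle of $P_i$ states, each emitting $-F_i(\xi_i(t))/Z$ in period $t$. These need $O(q^2)\le N^\epsilon$ states.

In both cases the data are rational, $N=\Theta(Zq^2)$, and an exact cover gives value 1. If there is no exact cover, Lemma 1 and the argument of Section 3.3 show that a solution of value $1-\theta$ has $\theta N=\Omega(\sqrt Z/q^9)$. Hence $\theta=\Omega(N^{-1/2-10/k})$. The integrality gap follows as before. □

By (i), the exponent attained by the randomized rounding of [6] is optimal when supplies vary with time. By (ii), the factor $Q$ in Theorem 3 cannot be replaced by any polynomial in $|\mathcal S|$.

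Finally, Theorem 2 is not restricted to packing constraints. Let $c$ be any convex congestion cost on $\mathbb R^d$ that is 1-Lipschitz in the maximum norm. By Jensen's inequality, the trajectories of Theorem 2 satisfy

$$\frac1H\sum_tc\Big(\sum_nv_t(w_n)\Big)\le\frac1H\sum_tc(y_t)+D.$$

This holds for all such costs simultaneously, and it does not require an idle task.
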